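# Optimal concentration bounds for CVaR estimation: One estimator for light-tailed and heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional Value-at-Risk (CVaR) can be estimated with exponentially small error probability under light tails, and under heavy tails when a moment bound is known. We determine the best exponent at each individual distribution, and show that one estimator attains these exponents simultaneously. The estimator reweights the sample by maximum likelihood subject to the moment bound, and it depends on neither the accuracy nor the confidence level. No consistent estimator does better at any distribution, for exponents up to the logarithm of the ratio between the bound and the true moment. A restriction of this kind is unavoidable. Our main tool is a finite-sample Sanov inequality for the reweighted sample, which gives the same optimality for the mean and for every other continuous functional. We evaluate the exponent for light, Weibull and Pareto tails, and give applications to best arm identification and to portfolios.

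## 1 Introduction

A decision maker who faces rare but large losses needs to know more than the expected loss. CVaR at level $\alpha$, the average of the worst $(1-\alpha)$-fraction of outcomes, is a standard summary of such risk. It is usually estimated from samples, so one wants to know how likely the estimate is to be wrong by more than $\epsilon$.

Prashanth, Jagannathan and Kolla [1] treat this question in two cases. For light tails they analyze the empirical CVaR. Under a known bound $\mathbb E|X|^p<u$, with $p\in(1,2]$, they truncate the samples at levels that depend on the target confidence, and obtain an exponent of order $\epsilon^{p/(p-1)}$. The constants depend on the distribution, and the authors conjecture that the orders cannot be improved. What is the best exponent at a given distribution? Can it be attained without knowing the type of tail, the accuracy or the confidence level?

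In this paper, we answer both questions. A classical argument of Bahadur shows that the exponent of a consistent estimator at $P$ is at most
$$\inf\{D(Q\|P):\ Q\text{ satisfies the moment bound},\ |\mathrm{CVaR}(Q)-\mathrm{CVaR}(P)|>\epsilon\}.$$
We show that one reweighting of the sample attains this value at every $P$, as long as the value is at most $\log(u/\mathbb E|X|^p)$. If $u$ is twice the true moment, this covers all error probabilities down to $2^{-n}$. The upper bound is non-asymptotic, and the same weights are optimal for every continuous functional.

The optimal exponent also decides the conjecture of [1], read with distribution-dependent constants and small $\epsilon$. The order $\epsilon^2$ is correct for light tails and for $p\ge2$, and we obtain its exact constant. For $p<2$, the order $\epsilon^{p/(p-1)}$ can be improved at *every* distribution, although for Pareto tails the gain is only logarithmic.

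As an application, we find the optimal error exponent for best CVaR-arm identification with fixed sampling proportions, and we analyze successive rejects under heavy tails. We also extend the main result to portfolios and to bounds on a central moment.

### 1.1 Related Work

Sharp results on heavy-tailed estimation mostly concern estimators tuned to one confidence level or accuracy. For the mean, Catoni [7] and Lee and Valiant [17] obtain the sub-Gaussian constant. Van Parys and Zwart [21] find the exact worst-case exponent over a moment class, using an estimator tuned to $\epsilon$. Confidence-free estimators [12] and instance-wise optimality [10] have been studied up to constant factors. For CVaR, Bartl and Eckstein [6] obtain the variance of the central limit theorem up to constants, and Agrawal, Koolen and Juneja [2] construct empirical likelihood confidence intervals. To our knowledge, no estimator was known to attain the exact exponent at each distribution of a moment class, even for the mean.

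The lower bound is due to Bahadur [4]. The closest attainability result is that of Kester and Kallenberg [15]. They show that maximum likelihood is optimal in exponential families with a convex parameter set, and that in general no optimal estimator exists without this convexity. The underlying geometry is the Pythagorean inequality for log-convex sets [9], which motivated our approach. Moment classes are infinite-dimensional and are not log-convex.

Our weights are those of empirical likelihood [19], whose large deviation optimality for *testing* moment restrictions was shown by Kitamura [16]. For the unweighted sample, Sanov's theorem holds in the Wasserstein distance only if all exponential moments are finite [22]. Our proofs borrow a conditioning argument from Csiszár [8], a symmetric polynomial expansion from Ming et al. [18], and Gaussian rounding of products of quadratic forms as in Yuan and Parrilo [23].

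In the bandit setting, Glynn and Juneja [13] compute exponents for fixed proportions under light tails. Barrier, Garivier and Stoltz [5] analyze successive rejects [3] through divergences like ours, for instance for bounded rewards. Kagrecha, Nair and Jagannathan [14] show that exponential decay is impossible under heavy tails without prior information such as a moment bound.

Section 2 sets up the problem. Section 3 presents the estimator, the main results and the bandit application. Section 4 treats portfolios and central moments. Section 5 contains the proofs, and Section 6 concludes.

## 2 Preliminaries

We write $Qf=\int f\,dQ$, and $D(Q\|P)$ for the Kullback–Leibler divergence. Fix $\alpha\in(0,1)$ and let $\beta=1-\alpha$. For an integrable law $Q$ on $\mathbb R$ with quantile function $q$, the Value-at-Risk is $v(Q)=q(\alpha)$, and the CVaR is [20]
$$c(Q)=\frac1\beta\int_\alpha^1q(z)\,dz=\min_{v}G_Q(v),\qquad G_Q(v)=v+\frac1\beta\,Q(x-v)^+.\tag{1}$$
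The minimum is attained at $v(Q)$. The functional $c$ is concave in $Q$, and Lipschitz for the Wasserstein distance $W_1$.

The samples $X_1,\dots,X_n$ are i.i.d. with law $P$ on $\mathbb R^d$, where $d=1$ whenever we refer to $c(P)$. The numbers $p>1$ and $u>0$ are known. The following are the assumptions of [1], except that we also allow $p>2$. The first is used only where stated.

**(C1)** The CDF of $P$ is continuous and strictly increasing on $\mathbb R$.

**(C2)** $P|x|^p<u$.

Let $\phi(x)=|x|^p/u$, and define
$$\mathcal P=\{Q:Q\phi\le1\},\qquad \mathcal P^\circ=\{Q:Q\phi<1\},\qquad \kappa=\log\frac{1}{P\phi}.$$
We call $\kappa\in(0,\infty]$ the *slack* of $P$. The class $\mathcal P$ is weakly compact. By uniform integrability, weak convergence and $W_1$ convergence agree on it.

Let $\mathcal M$ be a set of laws, and let $T$ be a functional with values in a space with metric $\rho$. Define
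$$b(\epsilon)=\inf\{D(Q\|P):\ Q\in\mathcal M,\ \rho(T(Q),T(P))>\epsilon\},\tag{2}$$
with $\inf\emptyset=\infty$. Unless stated otherwise, $\mathcal M=\mathcal P^\circ$. An estimator $T_n$ is *consistent* if $T_n\to T(Q)$ in probability under every $Q\in\mathcal M$.

**Lemma 1 (*Bahadur's bound* [4]).** Let $\pi_n=\mathbb P[\rho(T_n,T(P))>\epsilon]$.

(i) If $T_n$ is consistent, then $\limsup_n-\frac1n\log\pi_n\le b(\epsilon)$.

(ii) If $Q^n[\rho(T_n,T(Q))>\eta]\le\zeta<1$ for all $Q\in\mathcal M$, then
$$\pi_n\ge\exp\left(-\frac{n\,b(\epsilon+\eta)+\log2}{1-\zeta}\right).$$

## 3 CVaR estimation: Bounded moment case

### 3.1 The estimator

Let $\hat\theta$ be the smallest maximizer over $[0,1]$ of
$$L(\theta)=\prod_{i=1}^n\big(1-\theta+\theta\phi(X_i)\big).$$
Since $\log L$ is concave, $\hat\theta$ can be found by bisection. Define
$$w_i=\frac{1}{n(1-\hat\theta+\hat\theta\phi(X_i))},\qquad \hat Q_n=\sum_{i=1}^n w_i\delta_{X_i}+\Big(1-\sum_{i=1}^nw_i\Big)\delta_0,\qquad \hat c_n=c(\hat Q_n).\tag{3}$$
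The law $\hat Q_n$ is the empirical likelihood estimate of $P$ within $\mathcal P$. If the sample satisfies the moment bound, then $\hat\theta=0$ and $\hat c_n$ is the empirical CVaR. Otherwise, large observations lose weight until the bound holds.

### 3.2 Concentration bounds

Call a set $\mathcal C\subset\mathcal P$ *mixture-closed* if it contains the mean of every random law with values in $\mathcal C$. Examples are the sets $\{Q\in\mathcal P:Qf>y\}$ with $f$ of at most linear growth, and their intersections.

**Theorem 1 (*Sanov inequality for the reweighted sample*).** Assume (C2). Let $s<\kappa$ be real, and let $C_s=(1-e^{s-\kappa})^{-1}$. For every $n\ge1$, we have $\hat Q_n\in\mathcal P$, and the following hold.

(i) For every bounded measurable $h$ with $Pe^h\le1$,
$$\mathbb E\exp\Big(n\big[(1-\hat\theta)\,\hat Q_nh+\hat\theta s\big]\Big)\le C_s.$$

(ii) For every mixture-closed Borel set $\mathcal C\subset\mathcal P$,
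$$\mathbb P[\hat Q_n\in\mathcal C]\le C_s\exp\Big(-n\min\Big\{\inf_{Q\in\mathcal C}D(Q\|P),\ s\Big\}\Big).$$

The empirical distribution satisfies a similar inequality [8], but it can leave $\mathcal P$. Under heavy tails, there are laws outside $\mathcal P$ with arbitrarily large CVaR and arbitrarily small divergence from $P$. Theorem 1 says that reweighting removes these laws without making any law inside $\mathcal P$ easier to reach, up to the level $\kappa$.

**Theorem 2 (*CVaR concentration*).** Assume (C2). Let $T=c$ and $\ell=(u/\alpha)^{1/p}+(u/\beta)^{1/p}$. For all integers $n,m\ge1$, all $\epsilon>0$ and all $s<\kappa$,
$$\mathbb P\Big[|\hat c_n-c(P)|>\epsilon+\frac\ell m\Big]\le(m+1)\,C_s\exp\big(-n\min\{b(\epsilon),s\}\big).$$

This is the finite-sample counterpart of Lemma 1(ii). The next result identifies the exact exponent, and it is not limited to CVaR.

**Theorem 3 (*Optimality at every distribution*).** Assume (C2), and let $T$ be weakly continuous on $\mathcal P$. Then $T(\hat Q_n)$ is consistent, and for every $\epsilon>0$,
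$$\liminf_{n}-\frac1n\log\mathbb P[\rho(T(\hat Q_n),T(P))>\epsilon]\ge\min\{b(\epsilon-),\kappa\},$$
where $b(\epsilon-)$ is the left limit. Hence, for all but countably many $\epsilon$ with $b(\epsilon)\le\kappa$,
$$\lim_{n}-\frac1n\log\mathbb P[\rho(T(\hat Q_n),T(P))>\epsilon]=b(\epsilon),\tag{4}$$
and no consistent estimator has a larger exponent. If $T=c$ and (C1) holds, there are no exceptional values of $\epsilon$.

**Remark 1.** Theorem 3 covers the mean, every $W_1$-continuous risk measure, and the distribution itself under $W_1$ loss. For the mean on $\mathbb R$, Theorem 1(ii) directly bounds the error probability by $2C_se^{-n\min\{b(\epsilon),s\}}$.

**Remark 2.** The competing estimators include the empirical CVaR, and consistent estimators designed for the particular pair $(P,\epsilon)$. Some requirement like consistency is needed, since a constant estimator is perfect at one $P$. Estimators that remain biased as $n\to\infty$ fall outside the comparison.

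The restriction to exponents below $\kappa$ is nearly sharp for the values of $\alpha$ used in practice.

**Proposition 1 (*Necessity of the restriction*).** Let $T=c$ and $\zeta>0$. There are $\epsilon>0$ and two laws in $\mathcal P^\circ$, with the same slack $\kappa$ and with $b(\epsilon)=\infty$, such that every estimator satisfies
$$\liminf_n-\frac1n\log\pi_n\le\kappa+\log(1/\alpha)+\zeta$$
under at least one of them.

### 3.3 The exponent for light and heavy tails

**Theorem 4 (*Size of the optimal exponent*).** Assume (C2), let $T=c$, and let $X\sim P$. If $p\le2$, then for all $\epsilon>0$,
$$b(\epsilon)\ge\Big(\frac{\beta\epsilon}{9u^{1/p}}\Big)^{p/(p-1)}.$$
The following hold as $\epsilon\downarrow0$, where $a,a'$ denote positive constants.

(i) Assume (C1). If $p\ge2$, or if $\mathbb Ee^{a|X|^\gamma}<\infty$ for some $\gamma>2-p$, then
$$b(\epsilon)\sim\frac{\epsilon^2}{2\sigma^2},\qquad \sigma^2=\frac{\mathrm{Var}[(X-v(P))^+]}{\beta^2}.$$

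(ii) If $0<\gamma\le2-p$, $\mathbb Ee^{a|X|^\gamma}<\infty$, and $\mathbb P[X>x]\ge e^{-a'x^\gamma}$ for large $x$, then $b(\epsilon)\asymp\epsilon^{(p-\gamma)/(p-1)}$.

(iii) If $p<2$ and $\mathbb P[X>x]\asymp\mathbb P[|X|>x]\asymp x^{-k}$ for some $k>p$, then $b(\epsilon)\asymp\epsilon^{p/(p-1)}\log(1/\epsilon)$.

(iv) If $p<2$, then $b(\epsilon)/\epsilon^{p/(p-1)}\to\infty$.

**Remark 3.** Light tails correspond to $\gamma=1$, and fall under (i) for every $p>1$. The Gaussian exponent extends beyond them, to all Weibull tails of shape greater than $2-p$.

**Remark 4.** In case (i), Theorem 2 with $m=n$ gives
$$\mathbb P[|\hat c_n-c(P)|>\epsilon_n]\le\exp\Big(-(1+o(1))\frac{n\epsilon_n^2}{2\sigma^2}\Big)$$
whenever $\epsilon_n\to0$ and $n\epsilon_n^2/\log n\to\infty$. The constant involves the true asymptotic variance, however loose the bound $u$ is.

### 3.4 Application: Multi-armed bandits

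Consider $K$ arms whose laws $P_1,\dots,P_K$ satisfy (C1) and (C2), with slacks $\kappa_1,\dots,\kappa_K$. Arm 1 is the unique arm of lowest CVaR. An algorithm draws $n$ samples and recommends an arm, and $e_n$ is the probability that it does not recommend arm 1. For $i\ne1$ and $y,y'>0$, let
$$J_i(y,y')=\inf\{yD(Q\|P_1)+y'D(Q'\|P_i):\ Q,Q'\in\mathcal P,\ c(Q)\ge c(Q')\}.$$
This is positive, by compactness and lower semicontinuity.

We consider two algorithms based on (3).

- *Fixed proportions.* Draw a deterministic number $(\omega_i+o(1))n$ of samples from arm $i$, where $\omega_i>0$. Recommend the arm with the lowest estimate.
- *Successive rejects* [3]. Let $\overline{\log}K=\frac12+\sum_{i=2}^K\frac1i$. For $k=K,\dots,2$, bring each of the $k$ surviving arms to $\lceil (n-K)/(k\,\overline{\log}K)\rceil$ samples, and discard the arm with the highest estimate.

A recommendation rule is consistent if, on every instance in $(\mathcal P^\circ)^K$, it selects an arm of lowest CVaR with probability tending to one.

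**Theorem 5 (*Error exponents for arm identification*).**

(i) Let $E(\omega)=\min_{i\ne1}J_i(\omega_1,\omega_i)$, and suppose that $E(\omega)\le\min_i\omega_i\kappa_i$. With fixed proportions, $-\frac1n\log e_n\to E(\omega)$. No consistent rule that uses the same proportions has a larger exponent.

(ii) Let $I_{[2]}\le\dots\le I_{[K]}$ be the ordered values of $\min\{J_i(1,1),\kappa_1,\kappa_i\}$, $i\ne1$. Successive rejects satisfies
$$\liminf_n-\frac1n\log e_n\ge\min_{2\le k\le K}\frac{I_{[k]}}{k\,\overline{\log}K}.$$

## 4 CVaR estimation: Portfolios and central moments

### 4.1 Portfolios

Let $X\in\mathbb R^d$ be a vector of losses, and let $\mathcal A$ be a set of portfolios in the unit ball. Write $c_a(Q)$ for the CVaR of $\langle a,X\rangle$ under $Q$. We now bound the second moment in every direction.

**(C3)** $\Sigma=P[xx^\top]\prec I$.

In this subsection, $\mathcal P=\{Q:Q[xx^\top]\preceq I\}$, the class $\mathcal P^\circ$ is defined by strict inequality, and $\kappa=-\log\|\Sigma\|$, with the operator norm. Let
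$$g_i(\Lambda)=1-\operatorname{tr}\Lambda+X_i^\top\Lambda X_i,$$
and let $\hat\Lambda$ be the maximizer of least Frobenius norm of $\prod_ig_i(\Lambda)$ over $\{\Lambda\succeq0,\ \operatorname{tr}\Lambda\le1\}$. Put $\hat\theta=\operatorname{tr}\hat\Lambda$ and $w_i=1/(ng_i(\hat\Lambda))$, and form $\hat Q_n$ as in (3).

**Theorem 6 (*CVaR concentration: Portfolio case*).** Assume (C3). For every integer $r\ge1$ and every $s<\kappa-1/r$, Theorem 1 holds with
$$C_s=\det\big(I-e^{s+1/r}\Sigma\big)^{-r}.$$
The assertions of Theorem 3 for general $T$ also hold. Moreover, let $T=(c_a)_{a\in\mathcal A}$ with the supremum distance, and let $\ell=\alpha^{-1/2}+\beta^{-1/2}$. For all integers $n,m\ge1$ and all $\epsilon>0$,
$$\mathbb P\Big[\sup_{a\in\mathcal A}|c_a(\hat Q_n)-c_a(P)|>\epsilon+\frac{3\ell}m\Big]\le(3m)^d(m+1)\,C_s\,e^{-n\min\{b(\epsilon),s\}}.$$

**Remark 5.** For fixed $s$, $r$ and $\kappa$, we have $\log C_s=O(\operatorname{tr}\Sigma)$, although $\Lambda$ has order $d^2$ entries. The weights do not depend on the portfolio. Hence $a\mapsto c_a(\hat Q_n)$ is subadditive and convex, and it can be minimized in the usual way [20].

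### 4.2 Central moments

The center of the moment bound need not be known. On $\mathbb R$, let
$$\mathcal V^\circ=\{Q:\min_zQ|x-z|^p<u\}.$$
For $p=2$, this is the class of laws with variance below $u$.

**Theorem 7 (*Optimality: Central moment case*).** Let $\mathcal M=\mathcal V^\circ$. There is an estimator $\tilde Q_n$, depending only on $p$ and $u$, with the following property. For every $P\in\mathcal V^\circ$ there is $\kappa'>0$ such that, for every $W_1$-continuous $T$, the estimator $T(\tilde Q_n)$ is consistent and satisfies (4) for all but countably many $\epsilon$ with $b(\epsilon)\le\kappa'$.

## 5 Proofs

We use the Donsker–Varadhan formula [11, Lemma 6.2.13] in the form
$$D(Q\|P)=\sup\{Qh:\ Pe^h\le1\},\tag{5}$$
where $h$ may range over either the bounded measurable or the bounded continuous functions.

We also use the following fact. If $P\in\mathcal P^\circ$ and $T$ is continuous, then
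$$Q\in\mathcal P,\quad\rho(T(Q),T(P))>\epsilon\quad\Longrightarrow\quad D(Q\|P)\ge b(\epsilon).\tag{6}$$
Indeed, $(1-\eta)Q+\eta P$ lies in $\mathcal P^\circ$ and is feasible in (2) for small $\eta>0$. By convexity, its divergence from $P$ is at most $D(Q\|P)$.

### 5.1 Proof of Lemma 1

For any event $A$, data processing gives
$$nD(Q\|P)\ge Q^n(A)\log\frac1{P^n(A)}-\log2.\tag{7}$$
Take $A=\{\rho(T_n,T(P))>\epsilon\}$. In (i), $Q^n(A)\to1$ for every $Q$ feasible in (2). In (ii), $Q^n(A)\ge1-\zeta$ for every $Q$ feasible for $b(\epsilon+\eta)$. Taking the infimum over $Q$ proves both claims. ∎

### 5.2 Proof of Theorem 1

*The weights.* Write $\phi_i=\phi(X_i)$ and $g_i=1-\hat\theta+\hat\theta\phi_i$. We have $\prod_ig_i\ge L(0)=1$, so every $g_i$ is positive. The first-order condition at $\hat\theta$ reads
$$\sum_iw_i(1-\theta+\theta\phi_i)\le1\quad\text{for all }\theta\in[0,1],$$
with equality at $\theta=\hat\theta$. The choices $\theta=0$ and $\theta=1$ give $\sum_iw_i\le1$ and $\sum_iw_i\phi_i\le1$. Thus $\hat Q_n\in\mathcal P$. Equality at $\hat\theta$ then forces
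$$(1-\hat\theta)\sum_iw_i=1-\hat\theta,\qquad\hat\theta\sum_iw_i\phi_i=\hat\theta.\tag{8}$$
In particular, $(1-\hat\theta)\hat Q_nh=(1-\hat\theta)\sum_iw_ih(X_i)$.

*Part (i).* Let $h_i=h(X_i)$ and $a_i=(1-\hat\theta)/g_i$, so that $1-a_i=\hat\theta\phi_i/g_i$. By convexity of the exponential,
$$(1-\hat\theta)e^{h_i}+\hat\theta e^s\phi_i=g_i\big(a_ie^{h_i}+(1-a_i)e^s\big)\ge g_i\,e^{a_ih_i+(1-a_i)s}.$$
Multiplying over $i$, and using (8) and $\prod_ig_i\ge1$, we obtain
$$\exp\Big(n\big[(1-\hat\theta)\hat Q_nh+\hat\theta s\big]\Big)\le\prod_{i=1}^n\big((1-\hat\theta)e^{h_i}+\hat\theta e^s\phi_i\big).\tag{9}$$

Next we remove the dependence of the right side on $\hat\theta$. It equals $\sum_{k=0}^n\binom nk\hat\theta^k(1-\hat\theta)^{n-k}U_k$, where
$$U_k=\binom nk^{-1}\sum_{|S|=k}e^{sk}\prod_{i\in S}\phi_i\prod_{i\notin S}e^{h_i}.\tag{10}$$
The binomial probabilities are at most one, so the right side of (9) is at most $\sum_kU_k$. By independence,
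$$\mathbb EU_k=(e^sP\phi)^k(Pe^h)^{n-k}\le(e^{s-\kappa})^k.$$
Summing the geometric series proves (i).

*Part (ii).* Let $A=\{\hat Q_n\in\mathcal C\}$ have positive probability, and let $\tau=\mathbb E[\hat\theta\mid A]$. If $\tau=1$, then (i) with $h=0$ gives $\mathbb P[A]\le C_se^{-ns}$, which suffices. Otherwise, define
$$\bar Q=\frac{\mathbb E[(1-\hat\theta)\hat Q_n\mid A]}{1-\tau}.$$
This is a mixture of elements of $\mathcal C$, so $\bar Q\in\mathcal C$. Restricting the expectation in (i) to $A$ and applying Jensen's inequality, we get
$$\mathbb P[A]\exp\big(n[(1-\tau)\bar Qh+\tau s]\big)\le C_s.$$
By (5), the supremum over $h$ replaces $\bar Qh$ with $D(\bar Q\|P)$. The claim follows because $(1-\tau)D(\bar Q\|P)+\tau s\ge\min\{D(\bar Q\|P),s\}$. ∎

### 5.3 Proof of Theorem 2

The set
$$\mathcal C_0=\{Q\in\mathcal P:c(Q)>c(P)+\epsilon\}=\bigcap_v\{Q\in\mathcal P:G_Q(v)>c(P)+\epsilon\}$$
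is mixture-closed, and it accounts for the upper tail.

For the lower tail, Markov's inequality shows that every $Q\in\mathcal P$ has $v(Q)\in[-(u/\alpha)^{1/p},(u/\beta)^{1/p}]$. Let $v_j=-(u/\alpha)^{1/p}+j\ell/m$ for $j=1,\dots,m$. Some $v_j$ lies in $[v(Q),v(Q)+\ell/m]$, and then $G_Q(v_j)\le c(Q)+\ell/m$. Therefore $\hat c_n<c(P)-\epsilon-\ell/m$ implies that $\hat Q_n$ lies in one of the mixture-closed sets
$$\mathcal C_j=\{Q\in\mathcal P:G_Q(v_j)<c(P)-\epsilon\}.$$
Every $Q$ in $\mathcal C_0\cup\dots\cup\mathcal C_m$ has $|c(Q)-c(P)|>\epsilon$. The result follows from (6), Theorem 1(ii) and a union bound. ∎

### 5.4 Proof of Theorem 3

We need two lemmas.

**Lemma 2 (*Local bound*).** If $s<\min\{D(Q\|P),\kappa\}$, then $Q$ has a weakly open neighborhood $U$, depending only on $Q$, $P$ and $s$, such that $\mathbb P[\hat Q_n\in U]\le C_se^{-ns}$ for all $n$.

*Proof.* By (5), there is a bounded continuous $h$ with $Pe^h\le1$ and $Qh>s$. Let $U=\{R:Rh>s\}$. If $\hat Q_n\in U$, then $(1-\hat\theta)\hat Q_nh+\hat\theta s\ge s$. Apply Theorem 1(i) and Markov's inequality. ∎

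**Lemma 3 (*Perturbation*).** Assume (C1). Let $Q\in\mathcal P$ have $D(Q\|P)<\infty$, and let $\zeta>0$. There are $Q^\pm\in\mathcal P^\circ$ with $c(Q^-)<c(Q)<c(Q^+)$ and $D(Q^\pm\|P)\le D(Q\|P)+\zeta$.

*Proof.* Since $Q\ll P$, the law $Q$ has no atoms. Hölder's inequality applied to (1) is therefore strict, and gives $c(Q)<(u/\beta)^{1/p}$. For $y$ slightly below $(u/\beta)^{1/p}$, the law $S^+=\alpha\delta_0+\beta\delta_y$ lies in $\mathcal P^\circ$ and has $c(S^+)>c(Q)$.

Next let $v=v(Q)$. As $Q$ has mass on both sides of $v$,
$$Q(x-v)^+>(Qx-v)^+\ge(-u^{1/p}-v)^+.$$
For $y$ slightly above $-u^{1/p}$, the law $S^-=\delta_y$ thus lies in $\mathcal P^\circ$ and has $G_{S^-}(v)<G_Q(v)=c(Q)$.

Replace each atom of $S^\pm$ by $P$ conditioned on a short interval around it, which is possible by (C1). The strict inequalities persist, and $D(S^\pm\|P)$ becomes finite. Take $Q^\pm=(1-\eta)Q+\eta S^\pm$ with $\eta$ small. The claims follow from concavity of $c$, the bound $c(Q^-)\le G_{Q^-}(v)$, and convexity of the divergence. ∎

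*Proof of Theorem 3.* Under any law in $\mathcal P^\circ$, the sample almost surely satisfies the moment bound for all large $n$. Then $\hat Q_n$ is the empirical distribution, which proves consistency.

The set $F=\{Q\in\mathcal P:\rho(T(Q),T(P))\ge\epsilon\}$ is compact. Given $s<\min\{\inf_FD(\cdot\|P),\kappa\}$, cover $F$ by finitely many of the neighborhoods in Lemma 2. A union bound gives
$$\liminf_n-\frac1n\log\mathbb P[\hat Q_n\in F]\ge\min\Big\{\inf_FD(\cdot\|P),\kappa\Big\}.$$
By (6), $\inf_FD(\cdot\|P)\ge b(\epsilon')$ for every $\epsilon'<\epsilon$, which proves the first bound. The function $b$ is monotone, so $b(\epsilon-)=b(\epsilon)$ outside a countable set. Lemma 1(i) then gives (4).

If $T=c$ and (C1) holds, Lemma 3 moves any $Q\in F$ of finite divergence to a law feasible in (2), at arbitrarily small cost. Hence $\inf_FD(\cdot\|P)\ge b(\epsilon)$ for every $\epsilon$. ∎

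### 5.5 Proof of Proposition 1

Let $x_0=-(u/\alpha)^{1/p}$, so that $\phi(x_0)=1/\alpha$. Fix $\eta\in(0,\alpha)$, and for small $a>0$ let
$$P_\pm=(1-\eta)\delta_{\pm a}+\eta\delta_{x_0}.$$
These laws have the same slack $\kappa$, which tends to $\log(\alpha/\eta)>0$ as $a\to0$. Choose $a$ so small that $\kappa>0$ and $\log(1/\eta)\le\kappa+\log(1/\alpha)+\zeta$.

If $Q\in\mathcal P$ and $Q\ll P_\pm$, then $Q\{x_0\}\le\alpha$, so $c(Q)=\pm a$. Thus $b(\epsilon)=\infty$ at both laws, for every $\epsilon>0$. However, the sample $(x_0,\dots,x_0)$ has probability $\eta^n$ under both, and on this sample an estimator is wrong by at least $a$ for one of them. Take $\epsilon=a/2$. Under one of the two laws, $\pi_n\ge\eta^n$ for infinitely many $n$. ∎

### 5.6 Proof of Theorem 4

Let $\mathcal B_t=\{Q\in\mathcal P:D(Q\|P)\le t\}$ and $\Delta(t)=\sup_{Q\in\mathcal B_t}|c(Q)-c(P)|$. If $\Delta(t)\le\epsilon$, then $b(\epsilon)\ge t$. If $\Delta(t)>\epsilon$, then $b(\epsilon)\le t$ by (6).

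Fix $Q\in\mathcal B_t$, let $g=dQ/dP$, and define
$$R_N=\int_{|x|>N}|x|\,|g-1|\,dP.$$
The functions $f_v(x)=(x-v)^+-(-v)^+$ satisfy $|f_v(x)|\le|x|$. By (1),
$$(Q-P)f_{v(Q)}\le\beta\,\big(c(Q)-c(P)\big)\le(Q-P)f_{v(P)}.\tag{11}$$
Pinsker's inequality gives $P|g-1|\le\sqrt{2t}$, so
$$\beta\,|c(Q)-c(P)|\le N\sqrt{2t}+R_N.\tag{12}$$

*Two bounds on $R_N$.* Let $\psi(g)=g\log g-g+1\ge0$, so that $P\psi(g)\le t$. Taylor's theorem gives $(g-1)^2\le2\max(1,g)\psi(g)$. Also, $g\log g\le2\psi(g)$ when $g\ge e^2$.

Let $M\ge e^2$, $r\in(1,2]$ and $r'=r/(r-1)$. On $\{g\le M\}$ we have $|g-1|^{r'}\le2M^{r'-1}\psi(g)$. The complementary set has $Q[g>M]\le2t/\log M$. Hölder's inequality on each set gives
$$R_N\le\big(M\,P[|x|^r;|x|>N]\big)^{1/r}(2t)^{1-1/r}+u^{1/p}\Big(\frac{2t}{\log M}\Big)^{1-1/p}.\tag{13}$$

Now suppose that $Pe^{a|x|^\gamma}<\infty$ with $\gamma\in(0,1]$, and let $H(x)=\exp(2+a|x|^\gamma/2)$. Then $P[x^2H]<\infty$. On $\{g\le H\}$ we have $|g-1|\le\sqrt{2H\psi(g)}$, and we apply the Cauchy–Schwarz inequality. On $\{g>H\}$ we have $a|x|^\gamma g\le4\psi(g)$, so $Q[|x|^\gamma;g>H]\le4t/a$. Interpolating between this bound and $Q|x|^p\le u$ yields
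$$R_N\le\sqrt{2t\,P[x^2H;|x|>N]}+u^{1-\lambda}(4t/a)^\lambda,\qquad\lambda=\frac{p-1}{p-\gamma}.\tag{14}$$
Note that $\lambda>1/2$ exactly when $\gamma>2-p$.

*The uniform bound and part (iv).* Take $r=p$ in (13). With $N=0$ and $M=e^2$, (12) gives $\beta\Delta(t)\le9u^{1/p}t^{1-1/p}$, which is the uniform bound. If $p<2$, divide (12) by $t^{1-1/p}$, and let $t\to0$, then $N\to\infty$, then $M\to\infty$. This gives $\Delta(t)=o(t^{1-1/p})$, which proves (iv).

*Part (i).* We have
$$\lim_{N\to\infty}\ \limsup_{t\to0}\ \sup_{Q\in\mathcal B_t}\frac{R_N}{\sqrt t}=0.\tag{15}$$
For $p\ge2$, this follows from (13) with $r=2$ and $M$ arbitrarily large. Otherwise it follows from (14), with $\gamma$ replaced by $\min(\gamma,1)$.

By (C1) and Pinsker's inequality, $v(Q)\to v(P)$ uniformly over $\mathcal B_t$ as $t\to0$. The outer terms of (11) therefore differ by at most $|v(Q)-v(P)|\sqrt{2t}=o(\sqrt t)$. Let $f=f_{v(P)}\mathbb 1\{|x|\le N\}$ and $V_N=\mathrm{Var}_Pf$. Replacing $f_{v(P)}$ by $f$ in (11) costs at most $R_N$, and $V_N\to\beta^2\sigma^2>0$.

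Since $f$ is bounded, (5) gives, for small $y>0$,
$$y\,|(Q-P)f|\le t+y^2V_N/2+O(y^3).$$
The choice $y=\sqrt{2t/V_N}$ shows that $|(Q-P)f|\le(1+o(1))\sqrt{2tV_N}$. Conversely, the density $1+y(f-Pf)$ defines a law in $\mathcal P^\circ$ for small $y$. This law has $(Q-P)f=yV_N$ and divergence $y^2V_N/2+O(y^3)$. Hence $\sup_{\mathcal B_t}|(Q-P)f|\sim\sqrt{2tV_N}$. Letting $N\to\infty$ and using (15), we get $\Delta(t)\sim\sigma\sqrt{2t}$, which proves (i).

*Lower bounds in (ii) and (iii).* Take $N=0$. In (ii), we have $\lambda\le1/2$, so (14) gives $\Delta(t)=O(t^\lambda)$. In (iii), choose $r\in(p,\min(k,2))$ and $M=t^{-\zeta}$ with $0<\zeta<r/p-1$. The second term of (13) then dominates, and
$$\Delta(t)=O\big((t/\log(1/t))^{1-1/p}\big).$$
Inverting these estimates gives the claimed lower bounds on $b$.

*Upper bounds in (ii) and (iii).* In both cases, there is a constant $A$ such that $\mathbb E[X^p\mid X>x]\le Ax^p$ for large $x$. In (iii), this follows by integrating the tail. In (ii), choose $B$ with $aB^\gamma/2\ge a'$. Then
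$$\mathbb E[X^p\mid X>x]\le(Bx)^p+e^{a'x^\gamma}\mathbb E[X^p;X>Bx]\le(Bx)^p+\mathbb E\big[|X|^pe^{a|X|^\gamma/2}\big].$$
Let $\eta=(u-\mathbb E|X|^p)/(Ax^p)$ and $Q=(1-\eta)P+\eta P(\cdot\mid X>x)$, so that $Q\in\mathcal P$. By concavity,
$$c(Q)-c(P)\ge\eta\,(x-c(P))>\eta x/2$$
for large $x$. Choose $x$ so that $\eta x/2=\epsilon$. Then $x\asymp\epsilon^{-1/(p-1)}$ and $\eta\asymp\epsilon^{p/(p-1)}$. By (6) and convexity of the divergence,
$$b(\epsilon)\le\eta\log\frac1{\mathbb P[X>x]},$$
which gives both upper bounds. ∎

### 5.7 Proof of Theorem 5

Suppose that arms $1$ and $i$ receive $(y+o(1))n$ and $(y'+o(1))n$ samples, with estimates $\hat c^{\,1}$ and $\hat c^{\,i}$. Let $t<\min\{J_i(y,y'),y\kappa_1,y'\kappa_i\}$. For each pair $(Q,Q')$ in the compact set $\{c(Q)\ge c(Q')\}\subset\mathcal P^2$, there are real numbers
$$s<\min\{D(Q\|P_1),\kappa_1\},\qquad s'<\min\{D(Q'\|P_i),\kappa_i\}$$
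with $ys+y's'>t$. Cover the set by finitely many products of the neighborhoods in Lemma 2. By independence,
$$\liminf_n-\frac1n\log\mathbb P[\hat c^{\,1}\ge\hat c^{\,i}]\ge\min\{J_i(y,y'),y\kappa_1,y'\kappa_i\}.\tag{16}$$

For (i), a union bound and (16) give an exponent of at least $E(\omega)$. For the converse, take a pair of finite cost that is feasible for $J_i(\omega_1,\omega_i)$. By Lemma 3, we may assume at arbitrarily small extra cost that $Q,Q'\in\mathcal P^\circ$ and $c(Q)>c(Q')$. Replace $P_1$ and $P_i$ by $Q$ and $Q'$. Arm 1 is then suboptimal, so a consistent rule recommends another arm with probability tending to one. Inequality (7), applied to the joint laws of all samples, bounds its exponent by $\omega_1D(Q\|P_1)+\omega_iD(Q'\|P_i)$. Taking infima gives $E(\omega)$. Our rule is consistent by Theorem 3, so its exponent equals $E(\omega)$.

For (ii), generate each arm's sample sequence in advance. Suppose that arm 1 is discarded when $k$ arms survive. Its estimate is then at least those of the other $k-1$ survivors, and one of these has rank at least $k$ in the ordering $I_{[2]}\le\dots\le I_{[K]}$. Apply (16) with $y=y'=1/(k\,\overline{\log}K)$, and take a union bound over these arms and over $k$. ∎

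### 5.8 Proof of Theorem 6

The first-order condition is now $\sum_iw_ig_i(\Lambda)\le1$ for all feasible $\Lambda$, with equality at $\hat\Lambda$. Taking $\Lambda=0$, and $\Lambda=aa^\top$ for unit vectors $a$, shows that $\hat Q_n\in\mathcal P$.

Write $\hat\Lambda=\hat\theta\Gamma$, with $\Gamma\succeq0$ and $\operatorname{tr}\Gamma=1$. Then (8)–(10) hold with $\phi_i=X_i^\top\Gamma X_i$. Since $\Gamma$ depends on the data, we need a bound on $\prod_{i\in S}\phi_i$ that does not involve it.

Let $Z$ be an $r\times d$ matrix of independent standard complex Gaussians, normalized by $\mathbb E|Z_{11}|^2=1$. We claim that, for all $x_1,\dots,x_k\in\mathbb R^d$,
$$\prod_{i=1}^kx_i^\top\Gamma x_i\le\frac{e^{k/r}}{k!}\,\mathbb E_Z\prod_{i=1}^k|Zx_i|^2.\tag{17}$$

We may assume that the left side is positive. The ratio $|Z\Gamma^{1/2}x_i|^2/(x_i^\top\Gamma x_i)$ has the Gamma$(r,1)$ law. Its mean logarithm is the digamma function at $r$, which is at least $\log r-1/r$. By Jensen's inequality, $\mathbb E\log\|Z\Gamma^{1/2}\|_F^2\le\log r$. Hence $V=Z\Gamma^{1/2}/\|Z\Gamma^{1/2}\|_F$ satisfies
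$$\mathbb E\sum_i\log|Vx_i|^2\ge\sum_i\log(x_i^\top\Gamma x_i)-\frac kr.$$
We can therefore fix a matrix $V$ with $\|V\|_F=1$ and $\prod_i|Vx_i|^2\ge e^{-k/r}\prod_ix_i^\top\Gamma x_i$.

The map $F(Z)=Zx_1\otimes\dots\otimes Zx_k$ is a homogeneous holomorphic polynomial of degree $k$, and $|F(Z)|^2=\prod_i|Zx_i|^2$. Decompose $Z=\xi V+Z^\perp$ orthogonally, where $\xi$ is a standard complex Gaussian independent of $Z^\perp$. By circular symmetry of $Z^\perp$, we have $\mathbb E[F(Z)\mid\xi]=\xi^kF(V)$. Jensen's inequality gives
$$\mathbb E|F(Z)|^2\ge\mathbb E|\xi|^{2k}\,|F(V)|^2=k!\,|F(V)|^2,$$
which proves (17).

Substituting (17) in (10), and integrating first over the sample, we obtain
$$\sum_{k=0}^n\mathbb EU_k\le\sum_{k\ge0}\frac{e^{k(s+1/r)}}{k!}\,\mathbb E_Z(\operatorname{tr}Z\Sigma Z^*)^k=\mathbb E_Z\exp\big(e^{s+1/r}\operatorname{tr}Z\Sigma Z^*\big)=\det(I-e^{s+1/r}\Sigma)^{-r}.$$
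This proves part (i) of Theorem 1 in the present setting, and part (ii) follows as before. The class $\mathcal P$ is weakly compact, (6) remains valid, and every $s<\kappa$ is allowed for large $r$. Thus the proof of Theorem 3 for general $T$ carries over.

Finally, subadditivity of CVaR and the Cauchy–Schwarz inequality give
$$|c_a(Q)-c_{a'}(Q)|\le|a-a'|/\sqrt\beta\quad\text{for }Q\in\mathcal P.$$
Take a $(1/m)$-net in $\mathcal A$ with at most $(3m)^d$ points. Passing to the net changes the supremum by at most $2\ell/m$. At each net point, apply the proof of Theorem 2 to $\langle a,x\rangle$, with $p=2$ and $u=1$. A union bound completes the proof. ∎

### 5.9 Proof of Theorem 7

By scaling, assume that $u=1$. Let $\hat Q_n^{z,u'}$ be the estimator (3) built from $\phi(x)=|x-z|^p/u'$, with the residual mass placed at $z$.

Let $\mu(Q)$ be the minimizer of $z\mapsto Q|x-z|^p$. It is the unique zero of the strictly decreasing function $z\mapsto Q[\operatorname{sign}(x-z)|x-z|^{p-1}]$. By uniform integrability, $\mu$ is weakly continuous on every class with bounded $p$th moment.

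The estimator has three steps:

1. Let $j$ be the integer nearest to a sample median.
2. Let $\hat z$ be the multiple of $1/n$ nearest to $\mu(\hat Q_n^{j,6^p})$.
3. Output $\tilde Q_n=\hat Q_n^{\hat z,1}$.

Since $P[|x-\mu(P)|\ge4]\le1/4$, Hoeffding's inequality gives $|j-\mu(P)|\le5$ except with probability $e^{-n/8}$. Each of the at most 11 integers in this range satisfies $P|x-j|^p<6^p$, by Minkowski's inequality. Apply Theorem 3 with $T=\mu$ to each of them. The resulting exponents are positive, by continuity of $\mu$ and Pinsker's inequality.

Choose a compact interval $I$, containing $\mu(P)$ in its interior, such that
$$\kappa_0=-\log\max_{z\in I}P|x-z|^p>0.$$
By the previous paragraph, there is $\kappa'\in(0,\kappa_0]$ with $\mathbb P[\hat z\notin I]\le e^{-n\kappa'}$ for large $n$.

Let $F$ be the set of laws $Q$ with $\min_{z\in I}Q|x-z|^p\le1$ and $\rho(T(Q),T(P))\ge\epsilon$. This set is compact and does not contain $P$, so $\inf_FD(\cdot\|P)>0$. Mixing an element of $F$ with $P$ gives a law in $\mathcal V^\circ$. As in (6), it follows that $\inf_FD(\cdot\|P)\ge b(\epsilon-)$.

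For $s<\min\{\inf_FD(\cdot\|P),\kappa'\}$, cover $F$ by finitely many of the neighborhoods in Lemma 2, which do not depend on the center $z$. This gives $\mathbb P[\hat Q_n^{z,1}\in F]=O(e^{-ns})$, uniformly over $z\in I$. There are $O(n)$ possible values of $\hat z$ in $I$, so
$$\mathbb P[\rho(T(\tilde Q_n),T(P))>\epsilon]=O(ne^{-ns}).$$
The estimator is therefore consistent, with exponent at least $\min\{b(\epsilon-),\kappa'\}$. Lemma 1(i) completes the proof. ∎

## 6 Concluding Remarks

Under a known moment bound, light and heavy tails do not require different estimators, and neither do different accuracies or different risk measures. The maximum likelihood reweighting of the sample attains Bahadur's bound at every distribution, for exponents up to the slack $\kappa$. It also yields optimal arm identification with fixed proportions, and optimal simultaneous estimation of portfolio risks.

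Two questions remain open. Proposition 1 shows that very large exponents must be traded off between distributions, and we do not know the optimal trade-off. We have also not determined which exponents adaptive sampling can achieve in the bandit problem.
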